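# On the Residual Adversariality of Two-Sided Gradient Projection in Continual Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** New-task gradients tend to align with the sharp directions of the old-task loss. In linear networks this *adversarial alignment* has been traced to low-rank forward and backward signals, which suggests projecting gradients on both sides. We ask how much alignment survives the best such projection. In linear networks the remainder is bounded independently of the width. In a ReLU layer of width $d$ with orthogonal weights, optimally removing $k$ forward and $l\ge1$ backward directions leaves $(d-k-l)_+/\pi$, up to an additive $1$. The cause is a third source of alignment, the mean Jacobian, which has high rank. For concentrated inputs and smooth signals, projecting out this one direction restores a width-independent bound. For general data no comparably cheap repair exists. Consider all linear gradient filters that keep a fixed fraction of the parameter space and store $M\le Td^3$ bits. For a $d\times d$ layer shared over $T\le d$ positions, their optimal worst-case alignment is $\Theta\big(d^2/(1+M/(Td))\big)$, with no logarithmic gap.

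---

A network that learns tasks in sequence must keep its updates away from the directions in which old losses rise quickly. Peng et al. (2025) showed that ordinary training does the opposite: its updates meet far more old-task curvature than random perturbations do. In deep linear networks they explained this by low-rank forward and backward signals. Gradient projection (GP) methods (Saha et al., 2021; Wang et al., 2021) filter only the forward signal. Their method, backGP, filters the backward signal too and replaces each layer's gradient $g$ by $BgF$. The spectral-edge protection of Kallel et al. (2026) has the same two-sided form.

A layer's gradient has only these two factors, so it may seem that nothing is left to filter. This raises our question: **once both sides are projected as well as possible, how much adversarial alignment remains, and what does it cost to remove it?**

Several lines of work bear on this question without answering it. Kronecker-factored curvature models assume that the two signals are independent (Martens and Grosse, 2015; Ritter et al., 2018). Large mean gradients are known to produce outlying curvature (Karakida et al., 2019), and Arjevani and Field (2020) computed the Hessian spectrum of the ReLU model used below. These works do not determine what projections can remove. Other methods store sample Jacobians and project against them directly (Farajtabar et al., 2020; Zheng et al., 2026). Memory trade-offs are known for PAC continual learning (Chen et al., 2022), regularized linear regression (Li et al., 2025) and covariance sketching (Ghashami et al., 2016). They do not concern the structured Jacobians of a network, or filters that need only find a flat subspace of constant relative dimension.

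We study the residual alignment in four steps.

1. **Existence.** We compute the optimal two-sided projection for a ReLU layer. What it leaves is proportional to the width, and the randomly rotated task of Peng et al. is an asymptotically optimal attack on it.
2. **Cause.** Gating correlates the two signals and creates a sharp direction of *full* rank.
3. **Mitigation.** Under a concentration assumption, only this one direction needs to be added to backGP.
4. **Cost.** Without that assumption, we determine the optimal trade-off between alignment and memory over all linear filters.

## 1 Results

### 1.1 Preliminary

The trainable parameters are $L$ matrices of size $d\times d$, so there are $P=Ld^2$ of them. We write $\|\cdot\|$ for the Euclidean or Frobenius norm. Let $G=(G_1,\dots,G_L)$ be the Jacobian of the output on a random old sample. The old-task Gauss–Newton Hessian $H\neq0$ is defined by
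$$\langle\Delta,H\Delta\rangle=\mathbb E\langle G,\Delta\rangle^2,$$
and $H_i$ denotes its block for layer $i$.

A fully connected layer has $G_i=\delta_ih_i^\top$, with backward signal $\delta_i$ and forward signal $h_i$. A layer shared over $T$ positions has $\operatorname{rank}G_i\le T$. We take $1\le T\le d$.

Following Peng et al., the alignment of a possibly random update $\Delta$ is
$$\alpha(H,\Delta)=P\,\frac{\mathbb E\langle\Delta,H\Delta\rangle}{\operatorname{tr}H\cdot\mathbb E\|\Delta\|^2}.$$
It is the second-order forgetting caused by $\Delta$, divided by that caused by isotropic noise of the same size.

A *filter* is a symmetric operator $0\preceq\Pi\preceq I$ applied to new-task gradients. Its *plasticity* is $\operatorname{tr}\Pi/P$, and its *residual alignment* is
$$\bar\alpha(\Pi)=\sup_{g:\,\Pi g\ne0}\alpha(H,\Pi g).$$
For an orthogonal projector this equals $P\|\Pi H\Pi\|_{\rm op}/\operatorname{tr}H$.

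A *$(k,l)$-projection* is a filter $g_i\mapsto B_ig_iF_i$, where $F_i$ and $B_i$ are orthogonal projectors of coranks $k<d$ and $l<d$, respectively.

### 1.2 Existence of Residual Alignment

Two upper bounds set the scale (Proposition 1). In every network, a reweighted forward projection achieves
$$\bar\alpha\le\frac{TP}{k+1}.\tag{1}$$
In a deep linear network, with arbitrary weights and data, backGP achieves
$$\bar\alpha\le\frac{P}{(k+1)(l+1)}.\tag{2}$$
For $T=1$ and $k=l=\varepsilon d$, the second side improves the guarantee from $Ld/\varepsilon$ to $L/\varepsilon^2$. This confirms the rationale for backGP in linear networks, uniformly over new tasks.

One nonlinearity removes this improvement. Consider
$$f_W(x)=\sum_{j=1}^d\operatorname{ReLU}\big((Wx)_j\big),\qquad x\sim\mathcal N(0,I_d),\tag{3}$$
at an orthogonal $W$ that fits the old labels. Such weights have no low-rank structure, and they minimize the spectral regularizer that Peng et al. combine with backGP. Nevertheless, for $l\ge1$,
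$$\frac{(d-k-l)_+}{\pi}\;<\;\min_{(k,l)\text{-projections}}\bar\alpha\;<\;\frac{(d-k-l)_+}{\pi}+1\tag{4}$$
(Theorem 1).

With no projection at all, $\bar\alpha<d+1$. Removing a small fraction of the directions on both sides therefore gains only a constant factor. Reaching $\bar\alpha=o(d)$ requires $k+l\ge(1-o(1))d$, which leaves plasticity at most $1/4+o(1)$.

No deliberate attacker is needed. Generate the new task as Peng et al. do, by rotating the inputs at random and keeping the labels. After backGP, its first gradient has alignment $(1-o(1))\,\bar\alpha$ as $d-k-l\to\infty$ (Theorem 2).

### 1.3 Cause of Residual Alignment

In model (3), rotate the inputs so that $W=I$. Every update of unit norm then satisfies
$$\alpha(H,\Delta)=\underbrace{\tfrac12\|\Delta^\top\mathbf 1\|^2}_{\text{backward signal}}+\underbrace{\tfrac1\pi(\operatorname{tr}\Delta)^2}_{\text{mean Jacobian}}+\vartheta,\qquad \left|\vartheta-\tfrac12\right|\le\tfrac1\pi\tag{5}$$
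(Lemma 4). The first term is the low-rank mechanism, and removing one backward direction eliminates it. The second term is maximized by the identity matrix. This is a single direction in parameter space, but it has rank $d$. A $(k,l)$-projection can only subtract from it a matrix of rank at most $k+l$.

The same obstruction applies to every scalar-output network. With $\bar G=\mathbb EG$, every $(k,l)$-projection satisfies
$$\bar\alpha\ge\frac{P}{\operatorname{tr}H}\sum_{i=1}^L\sum_{j>k+l}\sigma_j(\bar G_i)^2\tag{6}$$
(Proposition 2). In a linear network $\delta_i$ does not depend on the input, so $\bar G_i$ has rank at most one. Gates make $\delta_i$ depend on $h_i$, and $\bar G_i$ can then inherit the rank of the weights. Low-rank weights cause the alignment that backGP removes, whereas high-rank weights sustain the alignment that it misses.

### 1.4 Mitigation of Residual Alignment

Define *centered backGP* by adding the single constraint $\langle\bar G,\Delta\rangle=0$ to backGP. By (5), it gives $\bar\alpha<1$ in model (3), already for $k=0$ and $l=1$.

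The repair is not specific to that model. Suppose the inputs satisfy a Poincaré inequality and the two signals have normalized squared Lipschitz constants at most $K$ (Assumption 1). At any depth, centered backGP with $k=l$ then achieves
$$\bar\alpha\le\frac{16KLd}{k+1}\tag{7}$$
(Theorem 3). For $k=\varepsilon d$ and bounded $K$, this is independent of the width. Under this assumption, the forward covariance, the backward covariance and the mean Jacobian account for all large alignment.

### 1.5 Cost of Removing Residual Alignment

Finite training sets and clustered populations need not be concentrated in this sense. We therefore allow *any* rule that compresses the old task into $M$ bits and builds from them a filter of plasticity at least $\rho\in(0,1)$. Let $\alpha^\star(M)$ be the smallest residual alignment that such a rule can guarantee for one trainable layer, over all networks and old tasks. For large $d$,
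$$\boxed{\;\alpha^\star(M)\asymp_\rho\frac{d^2}{1+M/(Td)},\qquad0\le M\le Td^3.\;}\tag{8}$$
See Theorems 4 and 5 and Corollary 1. The lower bound holds for an orthogonal ReLU layer and a new task chosen without knowledge of the filter. There are three consequences.

1. **The second side does not improve the worst-case order.** A rule with $O(1)$ bits per parameter cannot improve on the order $Td$ given by (1). Neither can any two-sided filter, even one stored with infinite precision.
2. **Bounded alignment costs $\Theta(Td)$ bits per parameter.** In a linear network, by (2), a constant number of stored reals per parameter suffices.
3. **Weight sharing makes protection harder.** For $T=d$ and $O(1)$ bits per parameter, the best guarantee is within a constant factor of the trivial bound $P$.

## 2 Discussion

Forward and backward covariances describe a layer's curvature completely when the two signals are independent. Gating breaks this independence. For concentrated inputs the difference is confined to one direction, which is cheap to store. For general data it can be spread over sample-specific directions, and (8) gives the price of storing them. These are statements about orders of growth, and they are compatible with the empirical gains reported for backGP.

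The results have the following limitations.

1. Like $\alpha$ itself, they concern second-order forgetting at the old solution. Theorem 2 concerns the first step only.
2. The lower bounds use one trainable layer. The upper bounds hold at every depth, but their dependence on $L$ is not shown to be optimal.
3. Filters are linear and are fixed before the new task is seen.
4. We verify Assumption 1 with constant $K$ only for one hidden layer.
5. We report no experiments.

A natural next step is to evaluate (6) on trained networks. It requires only a mean Jacobian and a Hessian trace, and it certifies how much alignment would survive any choice of $B_i$ and $F_i$.

## 3 Methods

### 3.1 Definition of the Projections

Put $A_i=\mathbb E\delta_i\delta_i^\top$ and $C_i=\mathbb Eh_ih_i^\top$. By *backGP* we mean the $(k,l)$-projection that removes the top $k$ eigenvectors of $C_i$ and the top $l$ eigenvectors of $A_i$. This is the idealized form of the method. The implementation of Peng et al. estimates the backward subspace from loss gradients.

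For any $T$, factor $G_i=X_iY_i^\top$, where $X_i,Y_i\in\mathbb R^{d\times T}$ and $Y_i^\top Y_i=I$. *Reweighted GP* is the $(k,0)$-projection that removes the top $k$ eigenvectors of
$$\tilde C_i=\mathbb E\,\|G_i\|^2Y_iY_i^\top .$$
For $T=1$ this matrix is $\mathbb E\|\delta_i\|^2h_ih_i^\top$.

*Centered backGP* is the orthogonal projector onto the intersection of the range of backGP with $\bar G^\perp$.

### 3.2 Assumptions of Theoretical Results

The old task may be a finite sample or a population, with $\mathbb E\|G\|^2<\infty$. At a solution that fits the labels, $H$ is the Hessian of the halved squared loss. This is the case in all our examples. For a network with $o$ outputs, let $G$ be $\sqrt o$ times the Jacobian of a uniformly random output. Proposition 1 and Theorem 4 then apply unchanged.

A rule in Section 1.5 may use unlimited computation and may read the network's weights for free. Its filter must otherwise depend on the old task only through an $M$-bit string. The filter need not be a projector and need not have any product structure.

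The next assumption is used only in Theorem 3.

**Assumption 1.** The output is scalar and $T=1$. The input law satisfies $\operatorname{Var}\varphi\le\mathbb E\|\nabla\varphi\|^2$ for all integrable, locally Lipschitz $\varphi$. For some $K\le d/4$ and every layer $i$, the signals, as functions of the input, satisfy
$$\operatorname{Lip}(h_i)^2\le K\operatorname{tr}C_i/d,\qquad\operatorname{Lip}(\delta_i)^2\le K\operatorname{tr}A_i/d .$$

For example, replace ReLU in (3) by an activation $\phi$ with bounded second derivative, such as GELU or softplus. For large $d$ the assumption holds with $K=\max\{1,\ \sup(\phi'')^2/\mathbb E\phi'(z)^2\}$, where $z\sim\mathcal N(0,1)$.

## References

- Alistarh, Grubic, Li, Tomioka, Vojnovic (2017). QSGD: Communication-efficient SGD via gradient quantization and encoding. *NeurIPS*.
- Arjevani, Field (2020). Analytic characterization of the Hessian in shallow ReLU models: A tale of symmetry. *NeurIPS*.
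- Batson, Spielman, Srivastava (2012). Twice-Ramanujan sparsifiers. *SIAM J. Comput.*
- Cai, Xu, Xu (2024). Interlacing polynomial method for the column subset selection problem. *IMRN*.
- Chen, Papadimitriou, Peng (2022). Memory bounds for continual learning. *FOCS*.
- Farajtabar, Azizan, Mott, Li (2020). Orthogonal gradient descent for continual learning. *AISTATS*.
- Ghashami, Liberty, Phillips, Woodruff (2016). Frequent directions: Simple and deterministic matrix sketching. *SIAM J. Comput.*
- Kallel, Jamoussi, Tölle, Kountouris, D'Eramo (2026). A spectral perspective on catastrophic forgetting. arXiv:2611.38717.
- Karakida, Akaho, Amari (2019). The normalization method for alleviating pathological sharpness in wide neural networks. *NeurIPS*.
- Li, Wu, Braverman (2025). Memory-statistics tradeoff in continual learning with structural regularization. arXiv preprint.
- Martens, Grosse (2015). Optimizing neural networks with Kronecker-factored approximate curvature. *ICML*.
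- Peng, Zhang, Guo, Qi, Gao, Shi (2025). On the implicit adversariality of catastrophic forgetting in deep continual learning. arXiv:2510.09181.
- Ritter, Botev, Barber (2018). Online structured Laplace approximations for overcoming catastrophic forgetting. *NeurIPS*.
- Rudelson, Vershynin (2013). Hanson–Wright inequality and sub-gaussian concentration. *Electron. Commun. Probab.*
- Saha, Garg, Roy (2021). Gradient projection memory for continual learning. *ICLR*.
- Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.
- Wang, Li, Sun, Xu (2021). Training networks in null space of feature covariance for continual learning. *CVPR*.
- Zheng et al. (2026). Past, future, all at once: Mitigating stability-plasticity dilemma via post-hoc JANUS rectification. arXiv:2609.19985.

## A Technical Lemmas

**Lemma 1** (Rudelson and Vershynin, 2013, Corollary 2.4). *Let $\xi$ have independent coordinates with mean $0$, variance $1$ and sub-gaussian norm at most $\kappa$. There is an absolute constant $c>0$ such that, for every nonzero matrix $\mathcal A$ and every vector $y$,*
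$$\Pr\big(\|\mathcal A\xi-y\|<\tfrac12\|\mathcal A\|\big)\le2\exp\Big(-\frac{c\,\|\mathcal A\|^2}{\kappa^4\|\mathcal A\|_{\rm op}^2}\Big).$$

The next lemma is a column selection bound. Its proof uses the barrier method of Batson et al. (2012); see Cai et al. (2024) for related arguments with characteristic polynomials. We claim no novelty for it.

**Lemma 2.** *Let $Q=\sum_q qq^\top$ be a finite sum. For each $n\ge0$, there are at most $n$ of the vectors $q$ such that the projector $\Pi$ onto their orthogonal complement satisfies $\|\Pi Q\Pi\|_{\rm op}\le\operatorname{tr}Q/(n+1)$.*

*Proof.* Normalize $\operatorname{tr}Q=1$ and fix $\eta\in(0,1)$. For a positive semidefinite $V$ with eigenvalues $\lambda_j$, and for $u\ge0$ with $u\|V\|_{\rm op}<1$, put
$$p_V(u)=\det(I-uV),\qquad\Phi_V(u)=-\frac{p_V'(u)}{p_V(u)}=\sum_j\frac{\lambda_j}{1-u\lambda_j}.$$

Suppose $V=\sum_q qq^\top\ne0$ and $\Phi_V(u)\le1$. Let $v=u+\eta$, and let $V_q$ be the compression of $V$ to $q^\perp$. We claim that $v\|V\|_{\rm op}<1$ and that $\Phi_{V_q}(v)\le1$ for some $q\neq0$.

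Put $y_j=\lambda_j/(1-u\lambda_j)\le1$. Then $1-v\lambda_j=(1-u\lambda_j)(1-\eta y_j)>0$, which gives the first assertion. The numbers $z_j=\lambda_j/(1-v\lambda_j)$ satisfy $z_j=y_j(1+\eta z_j)$.

Jacobi's formula and the cofactor formula give
$$-p_V'(t)=\sum_qq^\top\operatorname{adj}(I-tV)\,q=\sum_{q\ne0}\|q\|^2p_{V_q}(t).$$
All the $p_{V_q}(v)$ are positive. Hence a weighted average of the numbers $\Phi_{V_q}(v)$ equals
$$-\frac{p_V''(v)}{p_V'(v)}=\sum_j z_j-\frac{\sum_j z_j^2}{\sum_j z_j}.$$
Apply Chebyshev's association inequality, with weights $y_j$, to $z_j$ and $1+\eta z_j$. Since $\sum_j y_j\le1$, we obtain
$$\frac{\sum_j z_j^2}{\sum_j z_j}\ge\frac{\sum_j y_jz_j}{\sum_j y_j}\ge\eta\sum_j y_jz_j=\sum_j z_j-\sum_j y_j .$$
The weighted average is therefore at most $\sum_j y_j\le1$, which proves the claim.

The matrix $V_q$ is the sum of the outer products of the projected vectors. We may thus iterate from $\Phi_Q(0)=1$, stopping early if the compression vanishes. After $n$ steps, the top eigenvalue $\lambda$ satisfies $n\eta\lambda<1$ and $\lambda/(1-n\eta\lambda)\le1$. Hence $\lambda\le1/(1+n\eta)$. There are finitely many subsets of vectors, so we may let $\eta\to1$. ∎

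**Lemma 3.** *Let $\nu$ be a seminorm on parameter space. If each block of $\Delta$ satisfies $\nu(\Delta_i)^2\le\gamma\operatorname{tr}H_i\,\|\Delta_i\|^2$, then $\nu(\Delta)^2\le\gamma\operatorname{tr}H\,\|\Delta\|^2$.*

*Proof.* The triangle inequality gives $\nu(\Delta)\le\sum_i\sqrt{\gamma\operatorname{tr}H_i}\,\|\Delta_i\|$. Now apply Cauchy–Schwarz. ∎

## B Theoretical Results for Two-Sided Projections

### B.1 General Upper Bounds

**Proposition 1.** *Reweighted GP satisfies (1). If $T=1$ and $\delta_i$ is independent of $h_i$ for each $i$, as in a deep linear network with squared loss, then backGP satisfies (2).*

*Proof.* The $(k+1)$-th eigenvalue of a positive semidefinite matrix is at most its trace divided by $k+1$. If $\Delta_i=\Delta_iF_i$, then
$$\mathbb E\langle G_i,\Delta_i\rangle^2=\mathbb E\langle X_i,\Delta_iY_i\rangle^2\le\operatorname{tr}(\Delta_i\tilde C_i\Delta_i^\top)\le\frac{T\operatorname{tr}H_i}{k+1}\|\Delta_i\|^2.$$
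Under independence, $\operatorname{tr}H_i=\operatorname{tr}A_i\operatorname{tr}C_i$. If $\Delta_i=B_i\Delta_iF_i$, then
$$\mathbb E\langle G_i,\Delta_i\rangle^2=\operatorname{tr}(A_i\Delta_iC_i\Delta_i^\top)\le\frac{\operatorname{tr}H_i}{(k+1)(l+1)}\|\Delta_i\|^2.$$
In both cases apply Lemma 3 with $\nu(\Delta)^2=\langle\Delta,H\Delta\rangle$. ∎

### B.2 The Optimal Projection for a ReLU Layer

In model (3), the substitution $x\mapsto Wx$ preserves the input law, the class of $(k,l)$-projections and the Haar law of the rotation. We may therefore take $W=I$. Write $s=\operatorname{sign}(x)$ and $\mu=\mathbb E|x_1|=\sqrt{2/\pi}$. Then
$$G=\tfrac12(\mathbf 1+s)x^\top.$$
The following identity is a quadratic-form version of the Hessian calculation of Arjevani and Field (2020).

**Lemma 4.** *We have $\operatorname{tr}H=d^2/2$ and*
$$4\langle\Delta,H\Delta\rangle=\|\Delta^\top\mathbf 1\|^2+\mu^2(\operatorname{tr}\Delta)^2+\|\Delta\|^2+\mu^2\Big(\sum_{a\ne b}\Delta_{ab}\Delta_{ba}-\sum_a\Delta_{aa}^2\Big).$$
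*In particular, (5) holds.*

*Proof.* Signs and magnitudes are independent, so $\mathbb E\|G\|^2=(d/2)\,d$.

We have $2\langle G,\Delta\rangle=\mathbf 1^\top\Delta x+s^\top\Delta x$. The first term is odd in $x$ and the second is even, so they are orthogonal. The first has second moment $\|\Delta^\top\mathbf 1\|^2$.

For the second, $\mathbb E[s_ax_bs_{a'}x_{b'}]$ vanishes unless every index occurs an even number of times. It equals $1$ when $(a,b)=(a',b')$. It equals $\mu^2$ when $a=b\ne a'=b'$ or $a=b'\ne b=a'$. Summing these cases gives the formula. The last bracket has absolute value at most $\|\Delta\|^2$, which gives (5). ∎

**Theorem 1.** *In model (3), inequality (4) holds for $0\le k<d$ and $1\le l<d$.*

*Proof.* Let $\tau=\operatorname{tr}(BF)=\|BF\|^2$. Since $\operatorname{tr}\big((I-B)(I-F)\big)\ge0$, we have $\tau\ge(d-k-l)_+$. Note also that $0<\vartheta<1$ in (5).

If $\tau>0$, the admissible update $\Delta=BF$ has $(\operatorname{tr}\Delta)^2/\|\Delta\|^2=\tau$, so $\bar\alpha>\tau/\pi$. If $\tau=0$, the same inequality follows from $\vartheta>0$. This proves the lower bound.

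Now suppose $B\mathbf 1=0$. Every admissible $\Delta$ has $\Delta^\top\mathbf 1=0$ and $\operatorname{tr}\Delta=\langle BF,\Delta\rangle$. By (5) and Cauchy–Schwarz,
$$\tau/\pi<\bar\alpha<\tau/\pi+1.\tag{9}$$
Take an orthonormal basis whose first vector is $\mathbf 1/\sqrt d$. Let $B$ remove its first $l$ vectors, and let $F$ remove its last $k$. Then $B\mathbf 1=0$ and $\tau=(d-k-l)_+$, which proves the upper bound. ∎

Here $A=(I+\mathbf 1\mathbf 1^\top)/4$, so backGP has $B\mathbf 1=0$ whenever $l\ge1$. The next theorem therefore covers both backGP and the projection just constructed.

**Theorem 2.** *In model (3) with $W=I$, let the new task have inputs $Ux$ and labels $f_I(x)$, where $U$ is Haar orthogonal. Let $g$ be the gradient of its halved squared loss at $W=I$. Fix orthogonal projectors $B,F$ with $B\mathbf 1=0$. As $\tau=\operatorname{tr}(BF)\to\infty$,*
$$\alpha(H,BgF)=\tau/\pi+O(\sqrt\tau)=(1-o(1))\,\bar\alpha,$$
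*with an absolute implied constant.*

*Proof.* Substituting $z=Ux$, and now writing $s=\operatorname{sign}(z)$, gives
$$Bg=\tfrac12B\,\mathbb E_z\big[(f_I(z)-f_I(U^\top z))\,sz^\top\big].$$
The matrix $sz^\top$ is even in $z$. Only the even part of the residual contributes, namely $\frac12(\|z\|_1-\|U^\top z\|_1)$.

Let $\psi(t)=|t|-\frac\mu2(1+t^2)$. This is the part of $|t|$ of Hermite degree at least four. For a standard Gaussian $t$,
$$\beta:=\mathbb E\psi(t)^2=\mathbb E[\psi(t)|t|]=1-3/\pi>0.$$
Rotations preserve $\|z\|^2$. With $u_j$ the columns of $U$, it follows that
$$\|z\|_1-\|U^\top z\|_1=\sum_j\psi(z_j)-\sum_j\psi(u_j^\top z).$$
Parity and independence give $\mathbb E\sum_j\psi(z_j)\,sz^\top=\beta I$. Therefore
$$4Bg=B(\beta I-\Xi),\qquad\Xi_{ab}=\sum_j\mathbb E_z\big[\psi(u_j^\top z)\,s_az_b\big].$$

Condition on $(z_a,z_b)$. The conditional mean of $u_j^\top z$ has variance $r^2\le U_{aj}^2+U_{bj}^2$. By Mehler's formula, conditioning multiplies the norm of the Hermite component of degree $n$ by $r^n$. Thus $\mathbb E[\psi(u_j^\top z)\mid z_a,z_b]$ has $L^2$ norm at most $r^4$. Since $s_az_b$ has unit $L^2$ norm,
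$$|\Xi_{ab}|\le\sum_j(U_{aj}^2+U_{bj}^2)^2 .$$
The bound $\mathbb EU_{11}^8\le105/d^4$ and Minkowski's inequality give $\mathbb E\Xi_{ab}^2=O(d^{-2})$. Hence $\mathbb E\|\Xi\|^2=O(1)$.

Put $\Delta=4BgF=\beta BF-B\Xi F$. Then $\Delta^\top\mathbf 1=0$ and $\operatorname{tr}\Delta=\beta\tau-\langle BF,\Xi\rangle$. Consequently
$$\big(\mathbb E\|\Delta\|^2\big)^{1/2}=\beta\sqrt\tau+O(1),\qquad\big(\mathbb E(\operatorname{tr}\Delta)^2\big)^{1/2}=\beta\tau+O(\sqrt\tau).$$
Lemma 4 gives the first equality of the theorem, and (9) gives the second. ∎

### B.3 The Mean Jacobian

**Proposition 2.** *Every $(k,l)$-projection satisfies (6). In particular, let $f(x)=\sum_{j\le d}a_j\operatorname{ReLU}(w_j^\top x)$, with standard Gaussian inputs, a fixed head $a\ne0$ and nonzero trainable $w_j$. Let $V$ have rows $a_jw_j^\top/\|w_j\|$. Then*
$$\bar\alpha\ge\frac d\pi\cdot\frac{\sum_{j>k+l}\sigma_j(V)^2}{\|V\|^2}.$$

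*Proof.* Jensen's inequality gives $\langle\Delta,H\Delta\rangle\ge\langle\bar G,\Delta\rangle^2$. Hence
$$\|\Pi H\Pi\|_{\rm op}\ge\|\Pi\bar G\|^2=\sum_i\|B_i\bar G_iF_i\|^2.$$
The matrix $\bar G_i-B_i\bar G_iF_i$ has rank at most $k+l$, so the Eckart–Young theorem gives (6). In the example, $\bar G=V/\sqrt{2\pi}$ and $\operatorname{tr}H=d\|a\|^2/2=d\|V\|^2/2$. ∎

**Theorem 3.** *Under Assumption 1, centered backGP with $k=l$ satisfies (7).*

*Proof.* Fix a layer and drop its index. For $\Delta=B\Delta F$, the Poincaré inequality and the product rule give
$$\operatorname{Var}(\delta^\top\Delta h)\le2\operatorname{Lip}(\delta)^2\,\mathbb E\|\Delta h\|^2+2\operatorname{Lip}(h)^2\,\mathbb E\|\Delta^\top\delta\|^2\le\frac{4K\operatorname{tr}A\operatorname{tr}C}{d(k+1)}\|\Delta\|^2 .$$

We next compare $\operatorname{tr}A\operatorname{tr}C$ with the trace of the Hessian block, and may assume both factors are positive. The variables $\|\delta\|/\sqrt{\operatorname{tr}A}$ and $\|h\|/\sqrt{\operatorname{tr}C}$ have second moment $1$ and variance at most $K/d$. The product of their means is at least $1-K/d$, and their covariance is at least $-K/d$. So the mean of their product is at least $1-2K/d\ge\frac12$. By Jensen's inequality,
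$$\operatorname{tr}H_i=\mathbb E\|\delta_i\|^2\|h_i\|^2\ge\tfrac14\operatorname{tr}A_i\operatorname{tr}C_i .$$

Apply Lemma 3 with $\nu(\Delta)^2=\operatorname{Var}\langle G,\Delta\rangle$ and $\gamma=16K/(d(k+1))$. On $\bar G^\perp$ this variance equals $\langle\Delta,H\Delta\rangle$. Since $P=Ld^2$, (7) follows. ∎

## C Theoretical Results for Bounded Memory

### C.1 Upper Bound

We combine Lemma 2 with unbiased rounding, as used for gradient compression by Alistarh et al. (2017). Rounding *before* selecting avoids a logarithmic cost for precision, because unbiased noise can only enlarge a second moment.

**Theorem 4.** *For each $0\le n<P$, there is a rule that stores $8nLTd$ bits and returns an orthogonal projector of corank at most $n$ with*
$$\bar\alpha\le\frac{25}{16}\cdot\frac P{n+1}.$$
*This holds for every network and old task whose Jacobian blocks have rank at most $T$.*

*Proof.* Let $D=LTd$. Samples with $G=0$ contribute nothing and may be ignored. For the others, use the factorization $G_i=X_iY_i^\top$ of Section 3.1. The arrays $\sqrt D\,(X_i)_i/\|G\|$ and $\sqrt d\,(Y_i)_i$ each have $D$ entries and squared norm $D$.

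Round every entry to an adjacent integer, independently and without bias. Call the results $\hat X$ and $\hat Y$. Each has Euclidean norm at most $2\sqrt D$, hence $\ell_1$ norm at most $2D$. Write each entry in unary, with a sign bit and a separator. This encodes the pair in $8D$ bits.

Define $\hat G_i=\|G\|\hat X_i\hat Y_i^\top/\sqrt{Dd}$. Conditionally on $G$, its mean is $G_i$. Each rounding has variance at most $1/4$, so, again conditionally on $G$,
$$\mathbb E\|\hat X\|^2\le\tfrac54D,\qquad\mathbb E\,\hat Y_i^\top\hat Y_i\preceq\tfrac54d\,I,\qquad\mathbb E\|\hat G\|^2\le\tfrac{25}{16}\|G\|^2 .$$
The second-moment operator $\hat H$ of $\hat G$ therefore satisfies $\hat H\succeq H$ and $\operatorname{tr}\hat H\le\frac{25}{16}\operatorname{tr}H$.

Moreover, $\hat H$ is a nonnegative combination of outer products of the finitely many codewords $(\hat X_i\hat Y_i^\top)_i$. Apply Lemma 2 and store the selected codewords. Their weights are not needed, because they do not affect the span. The resulting projector satisfies
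$$\|\Pi H\Pi\|_{\rm op}\le\|\Pi\hat H\Pi\|_{\rm op}\le\frac{25\operatorname{tr}H}{16(n+1)}.\qquad∎$$

### C.2 Lower Bound

Share the layer (3) over $T$ positions, so that $f(x_1,\dots,x_T)=\sum_tf_W(x_t)$, and take $W=I$. The old task consists of $N$ independent standard Gaussian samples, labelled by $f$. The new task adds independent random signs to these labels. Let $g$ be its gradient at $W=I$.

**Theorem 5.** *For every $\rho\in(0,1)$ there are $c,C,d_0>0$ such that the following holds for $d\ge d_0$, $1\le T\le d$ and $M\ge0$. Let $\mathcal F$ be any set of at most $2^M$ filters of plasticity at least $\rho$, and let $N=\lceil C(1+M/(Td))\rceil$. With probability at least $1/2$ over the old task, every filter $\Pi$ within operator distance $c$ of $\mathcal F$ satisfies*
$$\alpha(H,\Pi g)\ge c\,d^2/N .$$

When $N=o(d^2)$, the projector onto $\ker H$ has plasticity $1-o(1)$ and zero alignment. The obstruction is thus the cost of describing a good filter.

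*Proof.* Constants $c_1,c_2,\dots$ are positive and depend only on $\rho$. Write a sample as a $d\times T$ matrix $Z=S\odot R$, with signs $S$ and independent magnitudes $R$. Let $s_t$ be the columns of $S$, and let $J$ be the all-ones $d\times T$ matrix. Then $G=\frac12(J+S)Z^\top$.

Call a sample *regular* if $\|S\|_{\rm op}\le C_0\sqrt d$. For a suitable absolute $C_0$, this fails with probability at most $2e^{-d}$ (Vershynin, 2018, Theorem 4.4.5).

*Step 1: a fixed filter rarely protects a sample.* Fix $\Pi\in\mathcal F$. At least $\rho d^2/2$ of its eigenvalues are at least $\rho/2$. Intersect the span of their eigenvectors with $\{\Delta:\Delta^\top\mathbf 1=0\}$, and let $Q$ project onto the intersection. For large $d$,
$$r:=\operatorname{rank}Q\ge\rho d^2/4,\qquad\Pi\succeq\tfrac\rho2Q,\qquad QG=\tfrac12Q(SZ^\top).$$

Consider the linear map $S\mapsto\big(Q(s_te_j^\top)\big)_{t\le T,\,j\le d}$. Its squared Frobenius norm is $Tr$, and its squared operator norm is at most $d$. By Lemma 1,
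$$\Sigma:=\sum_{t,j}\|Q(s_te_j^\top)\|^2\ge Tr/4$$
except with probability $2e^{-c_1Td}$.

Condition on a regular $S$ that satisfies this inequality. The map
$$R\mapsto Q(SZ^\top)=\sum_{t,j}R_{jt}S_{jt}\,Q(s_te_j^\top)$$
is linear. Its squared Frobenius norm is $\Sigma$, and its operator norm is at most $\|S\|_{\rm op}\le C_0\sqrt d$. The entries of $R$ are independent half-normal variables with variance $1-\mu^2$. Apply Lemma 1 to their standardized versions, absorbing the mean into $y$. It gives
$$\|Q(SZ^\top)\|^2\ge(1-\mu^2)\Sigma/4$$
except with probability $2e^{-c_2Td}$. Combining the two estimates, for large $d$,
$$\Pr\big(\text{the sample is regular and }\langle G,\Pi G\rangle<c_3Td^2\big)\le e^{-c_4Td}.\tag{10}$$

*Step 2: no filter in $\mathcal F$ protects most samples.* The probability that some $\Pi\in\mathcal F$ has at least $N/4$ samples in the event (10) is at most
$$2^{M+N}e^{-c_4TdN/4}.$$
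Since $M\le NTd/C$, this is below $1/8$ for large $C$ and $d_0$. By Markov's inequality, the probability of having at least $N/4$ irregular samples is at most $8e^{-d}\le1/8$.

The positions are independent, and the Jacobian of one position has mean $I/\sqrt{2\pi}$. Hence
$$\mathbb E\|G\|^2=\frac{Td^2}2+\frac{T(T-1)d}{2\pi}\le Td^2 ,$$
and $\operatorname{tr}H\le4Td^2$ with probability at least $3/4$.

With probability at least $1/2$, none of the three exceptional events occurs. Each $\Pi\in\mathcal F$ then has at least $N/2$ samples with $\langle G,\Pi G\rangle\ge c_3Td^2$, so
$$\operatorname{tr}(\Pi H)\ge c_3Td^2/2\ge(c_3/8)\operatorname{tr}H .$$
Put $c=c_3/16$. Every filter within operator distance $c$ of $\mathcal F$ then has $\operatorname{tr}(\Pi H)\ge c\operatorname{tr}H$.

*Step 3: from trace to alignment.* Over the random signs, $g$ has second-moment operator $H/N$. Since $\operatorname{rank}H\le N$,
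$$\operatorname{tr}(H\Pi H\Pi)=\|H^{1/2}\Pi H^{1/2}\|^2\ge\operatorname{tr}(\Pi H)^2/N .$$
Using also $\Pi^2\preceq\Pi$, we conclude that
$$\alpha(H,\Pi g)=\frac{d^2\operatorname{tr}(H\Pi H\Pi)}{\operatorname{tr}H\,\operatorname{tr}(\Pi^2H)}\ge\frac{d^2\operatorname{tr}(\Pi H)}{N\operatorname{tr}H}\ge\frac{c\,d^2}N .\qquad∎$$

**Corollary 1.** *Fix $\rho\in(0,1)$, and let $d\ge d_0$ and $1\le T\le d$.*

*(i) The law (8) holds.*

*(ii) There is an old task with $O_\rho(d/T)$ samples on which every filter $g\mapsto BgF$, with $0\preceq B,F\preceq I$ and plasticity at least $\rho$, has $\alpha(H,BgF)=\Omega_\rho(Td)$.*

*Proof.* (i) For the upper bound, use Theorem 4 with $L=1$ and
$$n=\min\big\{\lfloor M/(8Td)\rfloor,\ \lfloor(1-\rho)d^2\rfloor\big\}.$$
The plasticity is at least $\rho$. Since $M\le Td^3$, we have $n+1\gtrsim_\rho1+M/(Td)$.

For the lower bound, the network in Theorem 5 is fixed, so a rule has at most $2^M$ possible outputs on it. Take these as $\mathcal F$, and note that $\bar\alpha(\Pi)\ge\alpha(H,\Pi g)$.

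(ii) Equip the pairs $(B,F)$ with the larger of their two operator norms. By the volume bound, a maximal $(c/2)$-separated set of admissible pairs has at most $(1+4/c)^{2d^2}$ elements. Every admissible filter lies within operator distance $c$ of the filter of one such pair. Apply Theorem 5 with $M=O_\rho(d^2)$, for which $N=O_\rho(d/T)$. ∎
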